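# The RelayArray: Fast Long-Lived Renaming from Compare-and-Swap Against a Strong Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In long-lived renaming, processes repeatedly acquire and release distinct names, and at most $n$ of them are active at once. The LevelArray of Alistarh, Kopinsky, Matveev and Shavit acquires a name in $O(\log\log n)$ steps with high probability in polynomial-length executions. It requires the schedule and the operations to be fixed in advance.

We obtain the same bound against a *strong* adversary, which sees every coin flip and chooses both the schedule and the operations adaptively. Our algorithm is wait-free and uses reads, writes and compare-and-swap. Fix any constant $\epsilon>0$. In an execution with polynomially many operations, with high probability, every acquisition takes $O(\log\log n)$ steps and returns one of the first $\lceil(1+\epsilon)n\rceil$ names. The expected amortized cost is constant, a release takes at most six steps, and a collect takes $O(n)$ steps. In executions of any length, the expected fraction of slower acquisitions is polynomially small.

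The algorithm uses $n^{1+O(1/\log\log n)}$ registers rather than $O(n)$. We prove that this is necessary, up to the hidden constant, when the active processes come from a population of at least $n^6$.

## 1 Introduction

Memory reclamation, transactional memory and flat combining all keep a table of the threads that are currently at work. A thread takes a slot in the table with a Get operation and gives it back with a Free operation. Other threads read the table with a Collect operation. Maintaining such a table is the *long-lived renaming* problem [15]. If at most $n$ threads are active at a time, we want $O(n)$ slots, or *names*, and fast operations.

Alistarh, Kopinsky, Matveev and Shavit [1] gave a randomized solution, the LevelArray. It divides $2n$ slots into batches of decreasing size and keeps $n$ more as a backup. A Get probes each batch at random until it finds a free slot. Their main theorem states that, in polynomial-length executions, a Get takes $O(1)$ steps in expectation and $O(\log\log n)$ steps with high probability.

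That theorem assumes an *oblivious* adversary, and the assumption is essential. Suppose a client keeps $n/2$ names from the first batch and then issues Gets, freeing only the names that come from the first batch. After polynomially many operations the later batches are full. From then on, each Get takes $\Omega(\log n)$ steps with constant probability. By contrast, if names are never released, $O(\log\log n)$ steps suffice against a strong adaptive adversary [2]. Can long-lived renaming be equally fast against that adversary?

We show that it can. Our algorithm, the *RelayArray*, has the following guarantees in polynomial-length executions (Theorem 1).

| | LevelArray [1] | RelayArray |
|---|---|---|
| Adversary | oblivious | **strong adaptive** |
| Get, with high probability | $O(\log\log n)$ | $O(\log\log n)$ |
| Get, on average | $O(1)$ | $O(1)$ |
| Names, with high probability | $2n$ | $\lceil(1+\epsilon)n\rceil$ |
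| Names, including the backup | $3n$ | $2\lceil(1+\epsilon)n\rceil$ |
| Free; Collect | $1$; $O(n)$ | at most $6$; $O(n)$ |
| Memory | $O(n)$ test-and-set bits | $n^{1+O(1/\log\log n)}$ compare-and-swap words |

Against the strong adversary, "on average" means expected amortized cost. In the oblivious setting of [1], each individual Get also has constant expected cost.

For unbounded executions, the analysis of [1] requires every name to be released within polynomially many steps. We need no bound on holding times. Against a strong adversary, the $i$-th Get is fast with high probability as long as it overlaps only polynomially many other Gets (Theorem 2).

The extra memory cannot be avoided. Suppose there are at least $n^6$ potential participants and at most $n^2$ names. Then any algorithm with $O(n)$ registers can be forced to take $\Omega(\log n/\log\log n)$ steps, and $O(\log\log n)$ steps require $n^{1+\Omega(1/\log\log n)}$ registers (Theorem 3).

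The algorithm has to withstand three attacks.

- **Keeping the names of the late batches.** We separate names from locations. The late batches become *shelves*, and each Free offers its name to a random location, which restocks them.
- **Saving up unlucky operations.** The adversary can suspend every Get that reaches a late shelf, and later resume $n$ of them together. We have each Get post a request on *boards* of decreasing size, where a Free can find and serve it. A Get that reaches a shelf is posted on a board small enough that requests are served before many of them accumulate.
- **Resuming operations that were already served.** Such an operation may still be about to access a shelf. A two-stage claim ensures that it cannot remove a name, and that all such operations together can force only one retry on a newcomer.

**Roadmap.** Section 2 defines the model and Section 3 discusses earlier work. Section 4 describes the algorithm. Section 5 analyzes it, first for polynomial-length and then for infinite executions. Section 6 proves the lower bound, and Section 7 concludes.

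## 2 System Model and Problem Statement

There are $N$ asynchronous processes. They share registers that support read, write and compare-and-swap (CAS), all of which are permitted in the model of [1]. The operation $\mathrm{CAS}(c,v,v')$ replaces the contents of $c$ by $v'$ if they equal $v$, and reports whether it did so. We measure cost in shared-memory steps. Processes have private coins.

Get returns a name, and the next Free of the same process releases it. Both must be linearizable, and no two processes may hold the same name at once. Collect must return every name held throughout the call, and only names held at some time during it. These conditions must hold in every execution.

A *session* is a Get together with the matching Free. It is *active* from the invocation of the Get until the Free returns. At most $n$ sessions are active at any time, but any number of processes may take part over time. This includes the setting of [1], where at most $n$ processes take part. It also rules out the shortcut of giving each participant a permanent name.

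A *strong adversary* chooses which process moves next, and which operation an idle process invokes, knowing the whole past. In particular, it can see a random choice and then delay the step that uses it. An *oblivious adversary* fixes the schedule and each process's list of operations beforehand. The list may contain idle steps.

Logarithms are to base 2, and $\epsilon\in(0,1]$ is a constant. We assume throughout that $n$ is sufficiently large in terms of the constants involved.

## 3 Related Work

Moir and Anderson [15] introduced long-lived renaming, and our backup is their linear scan. Brodsky, Ellen and Woelfel [10] give an asynchronous algorithm whose cost is linear in the contention. Linear cost is necessary for deterministic adaptive renaming [4]. Blelloch and Wei [8] allocate and free blocks in constant time, but for a fixed set of processes and with quadratically many spare blocks. Dynamic task allocation [3] tolerates a strong adversary with polylogarithmic overhead.

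Levels with doubly exponentially decreasing load come from the hashing scheme of Broder and Karlin [9]. Alistarh, Aspnes, Giakkoupis and Woelfel [2] used them for one-shot renaming against a strong adversary. They also proved an $\Omega(\log\log n)$ lower bound for test-and-set algorithms in linear space. Berenbrink et al. [7] give further one-shot algorithms. The closest work to ours is [1]. We know of no earlier long-lived algorithm with $O(n)$ names and sublogarithmic step complexity against a strong adversary in this model. Recent related constructions restrict the adversary: it may not intervene after a coin flip [5], or the schedule is stochastic [6].

We use several standard techniques:

- announcing an operation so that others can help it [13];
- placing a fast path before the helping mechanism [14];
- matching opposite operations at random locations [16];
- marking a location with a pointer to a status word [12].

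The lower bound combines the Poisson technique of [2] with the hiding of writes by overwriting them [11]. Our proofs do not rely on the analysis in [1].

## 4 The Algorithm

**Parameters.** Let $u_0$ be the least power of two that is at least $\max(2^{16},8/\epsilon)$. Let $u_{j+1}$ be the largest power of two that is at most $u_j^{9/8}$. Let $L$ be the first index with $u_L\ge n^{1/\log\log n}$. Since $u_{j+1}\ge u_j^{17/16}$, we have $L=O(\log\log n)$, and $u_L=n^{O(1/\log\log n)}$. Set
$$M=\lceil(1+\epsilon)n\rceil,\qquad F=\lceil(16/\epsilon)\log\log n\rceil,\qquad R=\lceil 300u_0^{16}/\epsilon\rceil .$$
We make no attempt to optimize constants.

**Memory.** Each name in $\{1,\dots,M\}$ has a *home cell*. Each of the *backup names* $M+1,\dots,2M$ has a bit, initially 0. Every name also has a *flag*, initially clear. For $0\le j\le L$, *level* $j$ consists of two parts.

- *Shelf* $j$ has rows of $\lceil n/u_j\rceil$ cells. It has one row if $j<L$, and $\lceil\log n\rceil$ rows if $j=L$.
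- *Board* $j$ has rows of $nu_j^6$ entries. It has four rows if $j<L$, and $\lceil\log n\rceil$ rows if $j=L$.

Level $j$ has at most $nu_j^7/12$ locations, so the total space is $n^{1+O(1/\log\log n)}$. The shelves have at most $2n/u_0+o(n)\le\epsilon n/2$ cells in all.

The entries of board $L$ are *mailboxes*. A mailbox contains $(s,\mathsf{idle})$, $(s,\mathsf{wait})$ or $(s,x)$, where $s$ is a sequence number and $x$ is a name. It starts as $(0,\mathsf{idle})$. A *ticket* is a pair $\tau=(B,s)$ of a mailbox and a sequence number. An entry of any other board contains a ticket or its initial value $\bot$. In an execution with $T$ Gets, words of $O(\log(n+T))$ bits suffice.

A home or shelf cell contains $\mathsf{empty}$, a pair $(x,\bot)$, or a *claim* $(x,\tau)$. For $\tau=(B,s)$, the claim is

- *pending* if $B$ contains $(s,\mathsf{wait})$;
- *won* if $B$ contains $(s,x)$;
- *void* otherwise.

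The function Status determines this with one read. Initially the shelf cells contain pairs $(x,\bot)$ for distinct names $x\le M$, whose homes are empty. Every other name $x\le M$ is at home as $(x,\bot)$.

**Taking a name from a cell.** A process without a ticket uses Probe. A process with ticket $\tau=(B,s)$ uses Try.

```
Probe(c):                                     // c is the home of x
  if CAS(c, (x,⊥), empty) then obtain x and return
  v ← read(c)
  if v is a claim and Status(v) = void and CAS(c, v, empty) then obtain x

Try(c):
  repeat twice
    v ← read(c)
    if v = empty or (v is a claim and Status(v) ≠ void) then return
    x ← the name in v
    if read(B) ≠ (s,wait) then return         // check
    if CAS(c, v, (x,τ)) then                  // claim
      if CAS(B, (s,wait), (s,x)) then         // commit
        CAS(c, (x,τ), empty)
      else if c is a home then
        CAS(c, (x,τ), (x,⊥))
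      return
```

**Get.** The process runs the following phases. As soon as it *obtains* a name, it sets that name's flag and returns the name. All random choices of locations are uniform and independent.

1. Up to $F$ times, Probe a random home.
2. For each row of board $L$ in turn, read a random mailbox $B$ of that row. If it contains $(s-1,\mathsf{idle})$ for some $s$, CAS it to $(s,\mathsf{wait})$. At the first success, go to Phase 3 with ticket $\tau=(B,s)$. If every row fails, go to Phase 6.
3. Set $j=L$. While $j>0$, go through the four rows of board $j-1$, applying $\mathrm{CAS}(e,\bot,\tau)$ to one random entry $e$ per row until one succeeds. If one succeeds, decrease $j$; otherwise leave the loop. If the loop ends with $j=0$, Try $R$ random homes.
4. For each row of shelves $j,j+1,\dots,L$ in turn, Try a random cell of that row and then read $B$. Stop early if $B$ does not contain $(s,\mathsf{wait})$.
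5. Reset the entries taken in Phase 3 to $\bot$. Apply $\mathrm{CAS}(B,(s,\mathsf{wait}),(s,\mathsf{idle}))$. If this fails, read $(s,x)$ from $B$, write $(s,\mathsf{idle})$ to $B$, and obtain $x$.
6. Scan the backup bits from left to right, trying to CAS each from 0 to 1. Obtain the name of the first bit won.

**Free.** To release $x$, the process clears its flag and then draws a *target*. With probability $1/u_j$, for each $j$, the target is a uniformly random location of level $j$. With the remaining probability there is no target. The process offers $x$ to the target as follows.

- *A board entry.* Read it. If it contains a ticket $(B,s)$, or is itself a mailbox $B$ containing $(s,\mathsf{wait})$, apply $\mathrm{CAS}(B,(s,\mathsf{wait}),(s,x))$.
- *A shelf cell $c$.* Read its value $v$. If $v$ is a claim and Status reports that it is won, apply $\mathrm{CAS}(c,v,\mathsf{empty})$. Then, in every case, apply $\mathrm{CAS}(c,\mathsf{empty},(x,\bot))$.

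If no CAS has placed $x$, the process writes $(x,\bot)$ to the home of $x$, or resets the bit of $x$ if it is a backup name. A Free takes at most six steps.

**Collect.** The process reads the $2M$ flags and returns the names whose flags are set.

## 5 Analysis

**Preliminaries.** A cell *stocks* $x$ if it contains $(x,\bot)$ or a claim on $x$ that is not won. A session *owns* $x$ from the step at which its Probe or backup CAS for $x$ succeeds, or its mailbox receives $x$. Ownership ends when its Free places $x$ or returns it.

**Lemma 1.** *The following hold in every execution.*

*(a) Each name is always in exactly one place: it is stocked by one cell, owned by one session, or is a backup name whose bit is 0. A session owns at most one name.*

*(b) A claim is not won when it is written. While it stays in its cell, its status can change only from pending to void, or from pending to won by its author's commit.*

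*(c) The scan in Phase 6 always succeeds.*

*Proof.* After a session executes its commit, successfully or not, all its later checks fail. So each ticket writes at most one claim. Consequently, if a process reads a claim and later replaces it by CAS, the claim was in the cell throughout.

We prove (a) and (b) together by induction on steps. By (b), a claim that was seen to be void or won has the same status when it is replaced.

For (b), a claim on $x$ replaces $(x,\bot)$ or a void claim on $x$. The cell therefore stocks $x$, so the author does not own $x$, and the new claim is not won. For a fixed sequence number, a mailbox goes from $\mathsf{wait}$, possibly through one name, to $\mathsf{idle}$, and never goes back. A Free cannot make a pending claim on $x$ won, because $x$ is stocked and hence not owned. Finally, a won claim is removed before its author reaches Phase 5.

For (a), writing a claim or replacing a void claim by $(x,\bot)$ leaves the cell stocking the same name. Removing a won claim moves no name. A Free writes to the home of $x$ only while it owns $x$, when that home stocks nothing. Pending claims are thus never replaced, so a successful commit moves $x$ from the cell to the session. A successful Probe, a successful backup CAS, and the placing or returning of a name by a Free each move one name to one new place. Probes precede the ticket, a ticket receives at most one name, and Phase 6 runs only when no name has arrived or can arrive. So a session owns at most one name.

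For (c), let $Y_i$ be the number of set bits at positions at least $i$, plus the number of scanning processes whose next position is at least $i$. A name with a set bit is owned or on a shelf, so $Y_1\le n+\epsilon n/2\le M$. The count $Y_{i+1}$ grows only when a process finds bit $i$ set, and immediately afterwards $Y_{i+1}\le Y_i-1$. By induction $Y_i\le M-i+1$ at all times, so $Y_{M+1}=0$. ∎

Linearize Get when it sets its flag and Free when it clears it. The session owns its name between these steps, so names are unique and Collect is valid. Every Get takes $O(n)$ steps, so the algorithm is wait-free.

**Time.** *Tick* $i$ is the $i$-th drawing of a target by a Free. We write $[a,b)$ for the part of the execution from tick $a$ up to, but excluding, tick $b$. Here a tick with index at most 0 means the start of the execution, and a tick that never occurs means its end. A session whose Get is in progress during $[a,b)$ either ticks in this interval or is still active at its end. Hence
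$$\text{at most } b-a+n \text{ Gets are in progress during } [a,b). \tag{1}$$

A session is *live* from its invocation until it first owns a name or gives up. It gives up when Phase 2 fails or when its CAS in Phase 5 succeeds. A session with ticket $(B,s)$ is therefore live exactly when $B$ contains $(s,\mathsf{wait})$.

**Definition 1 (Attempts and collisions).** A *pick* is a random choice of a location by a Get. An *attempt* is a pick together with the ensuing Probe, Try, or effort to take a board entry. Picks of cells by sessions that are not live are ignored, since they lead to no modification.

An attempt is *open* from its pick to its end, except that an attempt on a cell closes as soon as its session stops being live. A board attempt *fails* if it ends without taking the entry. A cell attempt *fails* if its session is still live when it ends.

A location is *busy* if it has an open attempt, is a board entry taken and not yet given back, or is a cell that stocks no name. A pick *collides* if its location was busy just before the pick.

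Note that a cell with a pending claim is busy. Also, non-colliding attempts on the same location are open during disjoint intervals.

**Definition 2 (Calm levels).** Level $j$ is *calm* at a given time if each row of shelf $j$ has at most $4n/u_j^4$ busy cells, and at most $4n/u_j^4$ live sessions have made a pick on shelf $j$.

### 5.1 Analysis of Polynomial-Length Executions

Our main result is the following.

**Theorem 1.** *Let $\alpha,\gamma\ge1$ be constants, and let a strong adversary invoke at most $T\le n^\alpha$ Gets.*

*(a) With probability at least $1-n^{-\gamma}$, every Get takes $O(\log\log n)$ steps and returns a name at most $\lceil(1+\epsilon)n\rceil$.*

*(b) The expected total number of steps of all Gets and Frees is $O(T)$.*

*(c) If the adversary is oblivious and at most $n$ processes take part, each individual Get takes $O(1)$ expected steps.*

The lemmas and propositions of this subsection hold for executions of any length. We use the standard Chernoff bounds in the following form, which follows by coupling with independent trials.

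**Lemma 2.** *Let $Z$ be the sum of $m$ indicators that are revealed one after another.*

*(a) If each equals 1 with conditional probability at most $p$, and $\mu\ge pm$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$.*

*(b) If each equals 1 with conditional probability at least $p$, then $\Pr[Z\le(1-\delta)pm]\le e^{-\delta^2pm/2}$ for $0<\delta<1$.*

We apply this to the first $m$ picks of some kind after a given tick. If there are fewer, we pad the sequence with independent trials.

The adversary can defeat a particular attempt by waiting for another process to choose the same location. However, it cannot control how often such choices occur. We therefore charge failures to collisions.

**Lemma 3.** *If a non-colliding attempt on a board or shelf fails, then another pick lands on its location while it is open. Hence, in any row of a board or shelf, the number of attempts that begin and fail in an interval is at most twice the number of colliding picks in that interval.*

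*Proof.* Suppose that no other pick lands on the location. On a board, the entry is free and remains unchanged, so the attempt succeeds.

On a shelf, the cell stocks a name at the time of the pick. No other attempt on it is open then, or at any later time during our attempt. So no other session has a pending claim or commits there. The cell keeps stocking its name, no Free modifies it, and other processes can change it only by writing void claims.

If our attempt fails, its session is live throughout. Both iterations therefore reach the claim CAS, and both of these fail. The first failure shows that the second iteration reads a claim written after our pick. The second failure shows that another session replaced that claim. This session read the claim and *then* passed its check. So it had an open attempt on the cell after our pick, a contradiction.

For the count, charge a failed attempt to its own pick if that pick collided. Otherwise charge it to a pick that landed on it, which collides. By disjointness, each colliding pick is charged at most once in each way. ∎

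**Lemma 4.** *Each pick of a home is non-colliding with conditional probability at least $\epsilon/4$. If at most $G$ Gets are in progress during an interval, at most $3G$ picks of homes in that interval are non-colliding.*

*Proof.* A home is busy only if it has an open attempt, or its name is owned or on a shelf. A session never both owns a name and has an open attempt on a cell. So at most $n+\epsilon n/2$ homes are busy, and at least $\epsilon n/2$ of the $M\le2n$ homes are not.

Each Get begins at most one attempt on a home in the interval that does not fail within it. Now consider a failed non-colliding attempt. At its pick, the home contains $(x,\bot)$ or a void claim. Another process must change this value during the attempt, and the first change is a successful CAS by a Get. Each Get performs at most two successful CAS operations on homes. By disjointness, at most $2G$ non-colliding attempts begin and fail in the interval. ∎

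Next we show that Frees serve almost every request and restock almost every cell. Let $W_j=nu_j^{12}$. A board entry is *stuck* in an interval if one session has it, and is live, throughout the interval. A shelf cell is *stuck* if it stocks no name throughout the interval. For each integer $a$, define two events.

- $\mathrm{Served}_j(a)$: if $a\ge1$ and tick $a+W_j$ occurs, then at most $n/(4u_j^4)$ locations of level $j$ are stuck in $[a,a+W_j)$.
- $\mathrm{Light}_j(a)$: at most $n/u_j^4$ sessions make a pick on shelf $j$ during $[a,a+W_j)$.

**Lemma 5.** *$\mathrm{Served}_j(a)$ fails with probability at most $e^{-n/2}$.*

*Proof.* Write $u=u_j$ and $k=\lceil n/(4u^4)\rceil$. The targets of successive ticks are independent and identically distributed, whichever processes draw them. Each equals a given location of level $j$ with probability at least $12/(nu^8)$. So the $W_j$ ticks of the interval hit a fixed set of $k$ locations at least $3n$ times in expectation. By Lemma 2(b), they hit it at most $n$ times with probability at most $e^{-2n/3}$.

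There are at most $(enu^7/(12k))^k\le u^{11k}\le e^{n/6}$ such sets. Except with probability $e^{-n/2}$, all of them are hit more than $n$ times. At most $n$ Frees are unfinished at the end of the interval. Each set therefore contains the target of a Free that ticks and finishes within the interval.

Such a target is not stuck. If it were a stuck board entry, the Free would deliver its name, and the session would stop being live. If it were a stuck shelf cell, its value could change only from a won claim to $\mathsf{empty}$. The cell would be empty by the time of the Free's last CAS, which would then restock it. Hence fewer than $k$ locations are stuck. ∎

**Lemma 6.** *Write $W=W_j$. Suppose that $\mathrm{Light}_j$ holds at $b-2W$, $b-W$ and $b$, and that $\mathrm{Served}_j$ holds at $b-2W$ and $b-W$. Then level $j$ is calm throughout $[b,b+1)$.*

*Proof.* Write $u=u_j$ and fix a time $\theta$ in $[b,b+1)$. At most $3n/u^4$ sessions pick on shelf $j$ between tick $b-2W$ and $\theta$.

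Consider a session that picked on shelf $j$ before tick $b-2W$ and is still live at tick $b-W$. Every session that picks on shelf $j$ has an entry on board $j$, and this session's entry is stuck in $[b-2W,b-W)$. So there are at most $n/(4u^4)$ such sessions. This proves the required bound on live sessions.

Each session of these two kinds picks at most one cell per row. Any other cell has no open attempt from tick $b-W$ until $\theta$, so no commit takes its name during that time. If it is busy at $\theta$, it has stocked no name since tick $b-W$. All cells are initially stocked, so $b-W\ge1$, and the cell is stuck in $[b-W,b)$. There are at most $n/(4u^4)$ such cells. ∎

The following proposition is the core of the analysis. Its induction runs over levels rather than over time, so its error does not grow with the length of the execution.

**Proposition 1.** *For every $j$ and $a$, $\mathrm{Light}_j(a)$ fails with probability at most $e^{-n^{2/3}}$. Consequently, for every $j$ and $b$, level $j$ is calm throughout $[b,b+1)$ except with probability $\eta:=e^{-\sqrt n}$.*

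*Proof.* Let $\delta_j=\sup_a\Pr[\neg\mathrm{Light}_j(a)]$. Write $u=u_j$, $W=W_j$ and $I=[a-W,a+W)$. By (1), at most $3W$ Gets are in progress during $I$.

Consider a session that picks on shelf $j$ during $[a,a+W)$. If it took its entry on board $j$ before $I$, that entry is stuck in $[a-W,a)$. Under $\mathrm{Served}_j(a-W)$, there are at most $n/(4u^4)$ such sessions.

Otherwise, the session did one of the following entirely within $I$:

1. if $j=0$, it failed $R$ attempts on homes;
2. if $j\ge1$, it failed in all four rows of board $j-1$;
3. if $j\ge1$, it failed on shelf $j-1$.

It suffices to bound the number of sessions of each type by $n/(4u^4)$.

*Type 1.* Let $G=3W$ and $y=\lceil24G/\epsilon\rceil$. Suppose that $I$ contains at least $y$ picks of homes. By Lemma 4, at most $3G$ of the first $y$ are non-colliding, although each is non-colliding with conditional probability at least $\epsilon/4$. By Lemma 2(b), this has probability at most $e^{-3G/4}$. Otherwise the number of sessions of this type is at most
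$$y/R\le 75nu^{12}/(\epsilon R)\le n/(4u^4).$$
Thus $\delta_0\le2e^{-n/2}$.

For the other two types, let $v=u_{j-1}$, so that $u^{8/9}\le v\le u$.

*Type 2.* A row of board $j-1$ has at most $n$ busy entries. So each pick there collides with conditional probability at most $v^{-6}\le1/(4u^5)$. Put
$$y_1=3nu^{12},\qquad y_2=4nu^7,\qquad y_3=5nu^2,\qquad y_4=2n.$$
By Lemma 2(a), except with probability $4e^{-n/(6u^5)}$, the following holds for each row $r$: at most $y_r/(2u^5)$ of its first $y_r$ picks in $I$ collide.

Row 1 receives at most $y_1$ picks in $I$. If row $r$ receives at most $y_r$, then by Lemma 3 at most $y_r/u^5$ attempts in that row begin and fail in $I$. At most $n$ further sessions reach row $r+1$ in $I$ from attempts begun before $I$. For $r\le3$, row $r+1$ therefore receives at most $n+y_r/u^5\le y_{r+1}$ picks. Finally, at most $2n/u^5\le n/(4u^4)$ attempts in row 4 begin and fail in $I$.

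*Type 3.* Assume $\mathrm{Light}_{j-1}(a')$ and $\mathrm{Served}_{j-1}(a')$ for all $a'$ with $a-3W\le a'\le a+W$. There are at most $n^2$ such values. By Lemma 6, level $j-1$ is calm throughout $I$. The interval $I$ splits into $2(u/v)^{12}$ intervals of length $W_{j-1}$. So the single row of shelf $j-1$ receives at most $y=2nu^{12}/v^{16}$ picks in $I$.

A pick made while level $j-1$ is calm collides with conditional probability at most $p=4/v^3$. Apply Lemma 2(a), without conditioning on the assumed events, to the first $\lfloor y\rfloor$ such picks in $I$. Since $py\ge n/u^7$, at most $2py$ of them collide, except with probability $e^{-n/(3u^7)}$. By Lemma 3, the number of failures is then at most
$$4py=32nu^{12}/v^{19}\le32n/u^{44/9}\le n/(4u^4).$$

Adding the error probabilities gives, for $j\ge1$,
$$\delta_j\le e^{-n/2}+n^2\left(\delta_{j-1}+e^{-n/2}\right)+5e^{-n/(3u_j^7)}.$$
Since $L=O(\log\log n)$ and $u_L=n^{o(1)}$, we get $\delta_j\le n^{O(L)}e^{-n/(3u_L^7)}\le e^{-n^{2/3}}$. The statement about calm levels follows from Lemmas 5 and 6. ∎

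**The Stopping Argument.** Fix a constant $\beta\ge1$ and let $t=\lceil(\beta+2)\log\log n\rceil$. A Get *becomes slow* when it has failed in the first $t$ rows of board $L$, or in the first $t$ rows of shelf $L$. A Get that has not become slow has taken $O(F+L+R+t)=O(\log\log n)$ steps, and has not entered Phase 6.

**Proposition 2.** *For all integers $a$ and $D\ge1$, the expected number of Gets that are invoked and become slow within $I=[a,a+D)$ is at most $D/(2n^\beta)$.*

*Proof.* Write $u=u_L$. We treat board $L$ and shelf $L$ separately by the same argument. Let $m$ be the length of a row. Let $h=n$ for the board and $h=4n/u^4$ for the shelf. In both cases $3h/m\le1/u$.

Call a session *new* if its pick in row 1 falls in $I$, and *old* if that pick came earlier. When level $L$ is calm, each row has at most $h$ busy locations. If the level is calm at the start of $I$, at most $h$ old sessions make picks during $I$.

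For $r\le t$, let $X_r$ count the picks by new sessions in row $r$ during $I$. Let $X_{t+1}$ count the new sessions that fail in row $t$ during $I$. Among the picks in row $r$ during $I$, let $C_r$ count the colliding picks of new sessions. Let $O_r$ count the picks of old sessions that land on an open attempt of a new session. The charging in Lemma 3 gives
$$X_{r+1}\le2C_r+O_r .$$

Each interval $[b,b+1)$ contains at most $n+1$ picks per row. So Proposition 1 gives
$$\mathbb E[C_r]\le(h/m)\,\mathbb E[X_r]+D(n+1)\eta .$$
The conditional probability that an old pick counts towards $O_r$ is at most $1/m$ times the number of new picks made so far in that row. That number is at most $X_r$. There are never more than $n$ old picks in the row, and at most $h$ if $I$ starts calm. Hence
$$\mathbb E[O_r]\le(h/m)\,\mathbb E[X_r]+n\eta .$$
Together these give $\mathbb E[X_{r+1}]\le\mathbb E[X_r]/u+5Dn\eta$. Since $X_1\le D+n$ and $u^t\ge n^{\beta+2}$,
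$$\mathbb E[X_{t+1}]\le(D+n)n^{-\beta-2}+10Dn\eta\le D/(4n^\beta).$$
Adding the bounds for the board and the shelf completes the proof. ∎

*Proof of Theorem 1.* The whole execution lies in $[0,T+1)$. By Proposition 2, the expected number of slow Gets is at most $Tn^{-\beta}$.

(a) Take $\beta=\alpha+\gamma$. With probability at least $1-n^{-\gamma}$, no Get becomes slow. In that case no backup name is ever taken.

(b) Take $\beta=1$. Slow Gets cost $O(n)$ steps each, and so contribute $O(T)$ in expectation. Any other Get costs at most a constant times its number of Probes, because it leaves Phase 1 only after $F=\Omega(\log\log n)$ of them. By Lemma 4, the expected number of picks of homes is at most $12T/\epsilon$.

(c) Call a process *delayed* while it is in Phase 2 or 3. Every claim in a home belongs to a different delayed process. Let $k=\lceil\epsilon n/4\rceil$, and let $\theta$ be the first time at which $k$ processes are delayed. Before $\theta$, at least $\epsilon n/4$ homes contain $(x,\bot)$. Against an oblivious adversary, the pick of a Probe can be deferred to the time of its first CAS. So before $\theta$, that CAS succeeds with conditional probability at least $\epsilon/8$.

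A delayed process began its Get within its last $\Lambda=O(\log n)$ steps and has failed $F$ Probes. Fix a position in the schedule. A union bound over the $k$ processes and their starting steps shows that $\theta$ is this position with probability at most
$$\binom nk\Lambda^k(1-\epsilon/8)^{kF}\le2^n(\Lambda/\log^2n)^k\le2^{-n}.$$

Only Gets and Frees have variable lengths, and these are $O(n)$. So the steps of each Get lie in a fixed set of $O(Tn)$ positions. Hence $\theta$ exists with probability $O(T^2n2^{-n})$. Up to this error, a given Get makes more than $i$ Probes with probability at most $(1-\epsilon/8)^i$. With $\beta=\alpha+1$, it becomes slow with probability at most $1/n$. As in (b), its expected cost is $O(1)$. ∎

### 5.2 Infinite Executions

In a long enough execution, a level may cease to be calm. But Propositions 1 and 2 hold equally at every position in the execution. So the structure recovers without rebuilding, however long names are held.

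**Theorem 2.** *For every constant $\beta\ge1$ there is a constant $C$ such that the following hold against every strong adversary, in executions of any length.*

*(a) Let $T\ge1$, and consider the execution up to the invocation of Get number $T+1$. The expected number of Gets that take more than $C\log\log n$ steps in this prefix is at most $Tn^{-\beta}$. The expected total number of steps of Gets and Frees in it is $O(T)$.*

*(b) Let $i,\Delta\ge1$. The probability that Get number $i$ takes more than $C\log\log n$ steps before Get number $i+\Delta$ is invoked is at most $(n+\Delta)n^{-\beta}$.*

*Proof.* The prefix in (a) lies in $[0,T+1)$, so Proposition 2 gives the first claim. The proof of Theorem 1(b) did not use the bound on $T$, and gives the second.

For (b), at least $i-n$ sessions have ended when Get number $i$ is invoked. Tick $i+\Delta$ cannot occur before Get number $i+\Delta$ is invoked. Apply Proposition 2 to $[i-n,i+\Delta)$. ∎

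The *compact* schedules of [1] require every Get to be followed by its Free within polynomially many system steps. In such a schedule, every Get finishes within polynomially many further invocations. Part (b) then shows, for each $i$, that the $i$-th Get takes $O(\log\log n)$ steps with high probability, even against a strong adversary.

## 6 A Space Lower Bound

We consider any wait-free algorithm that never lets two processes hold the same name. It may use process identifiers and registers of any size. A process makes finitely many random choices between steps, each from a finite set.

**Theorem 3.** *Suppose that such an algorithm serves $N\ge n^6$ processes, has at most $n^2$ names, and uses $S=Kn$ read/write/CAS registers, where $1\le K\le n$. Let $D=\lceil400K\log^2n\rceil$. There is a strong adversary that invokes at most $n^2$ Gets and, with probability $1-O(n^{-2})$, makes some Get take at least $t=\lfloor\log n/\log D\rfloor$ steps.*

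For $K=O(1)$, this gives $\Omega(\log n/\log\log n)$ steps. A bound of $O(\log\log n)$ steps requires $K=n^{\Omega(1/\log\log n)}$.

*Proof.* Put $\mu=n/(12\log n)$ and $g=10\ln n$. Then $D\ge4Sg/\mu$ and $D^t\le n$.

**Groups.** We describe a random experiment on *groups* of processes. The members of a group have the same identifier and the same coin outcomes so far. Each group has a positive *mass*, and may be empty. We track the local state of a group whether or not it is empty. There are four operations.

- *Create.* For each identifier, form a group of mass $\mu/N$. It has a Poisson number of members with that mean, all of which invoke Get.
- *Split.* Divide a group according to independent coin flips, made by the algorithm or by the adversary. The mass divides in proportion to the probabilities.
- *Hidden step.* A group takes a step that no other process can observe. One kind is a *harmless* step: a read, a CAS that does not change its register, or an idle step if the Get has returned. The other kind is a write, placed immediately before a released process writes to the same register.
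- *Release.* Reveal the size of a group. Run its members one at a time, each until its Get and Free are complete.

The *record* consists of the revealed sizes and the coin flips of released processes. All our decisions depend only on the record. The record also determines the masses, the local states of the groups, and the contents of memory apart from hidden writes. Splitting a Poisson variable gives independent Poisson variables. Therefore, *given the record, the sizes of the unreleased groups are independent Poisson variables whose means are their masses.*

**The construction.** The procedure $\mathrm{Build}(i)$ delivers groups of total mass $\mu$ that have each taken $i$ hidden steps. $\mathrm{Build}(0)$ is Create. $\mathrm{Build}(i+1)$ runs $D$ rounds, each as follows.

1. Call $\mathrm{Build}(i)$, and split the delivered groups by their coin flips so that their next steps are determined. If a group's next step is not harmless, *label* the group by the register and the type of that step, write or CAS.
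2. Split off a fraction $2/D$ of each delivered group and *park* it.
3. Release the rest.

A parked group takes one hidden step at its first opportunity and then waits. After the $D$ rounds, the call keeps mass $\mu$ from its parked groups that have stepped, splitting a group if necessary. It releases its other parked groups.

We show that enough mass has stepped. Suppose that in some round a nonempty group with label $\lambda$ is released. If $\lambda$ is a write label, a released process writes to that register. If it is a CAS label, the register changes, either by this CAS or earlier in the release. The first change makes every CAS still waiting there harmless. In both cases, every group with label $\lambda$ parked so far by this call has stepped by the end of the round.

Fix a label and a starting round of a call. If a round delivers mass $w$ with this label, the groups with this label that it releases are all empty with conditional probability $e^{-(1-2/D)w}\le e^{-w/2}$. Let $V$ be the mass with this label delivered since the starting round. Then $e^{V/2}$, multiplied by the indicator that all these released groups were empty, is a supermartingale. So $V$ reaches $g$ with all of them empty with probability at most $e^{-g/2}=n^{-5}$.

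There are at most $2n$ rounds in $\mathrm{Build}(t)$ and at most $2S\le2n^2$ labels. Except with probability $O(n^{-2})$, this event occurs for no round and no label. Then, in each call, the parked mass that has not stepped is at most $(2/D)\cdot2Sg\le\mu$. The total parked mass is $2\mu$, so every call succeeds.

**The experiment is a legal execution.** There are $D^t\le n$ Create operations, so each identifier receives total mass at most $n\mu/N\le n^{-4}$. Some identifier is used twice with probability at most $N(n\mu/N)^2\le n^{-2}$. More than $n^2$ Gets are invoked with probability $e^{-\Omega(n)}$.

The number of active sessions increases only at a Create. At that moment all released processes have finished, and the unreleased mass is at most $(2t+1)\mu\le n/4$. By the Poisson tail bound, at most $n-2$ sessions are ever active at once, except with probability $e^{-\Omega(n)}$.

The adversary carries out $\mathrm{Build}(t)$, and halts if one of these conditions is about to fail. The probabilities above are computed for the experiment without this halting rule. That experiment simply ends if a call lacks mass, or if the algorithm's behavior is undefined or nonterminating. The two agree until a condition fails.

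**Few final groups have returned.** Suppose that nothing has failed. Consider two final groups whose Gets have returned, and whose identifiers are distinct and belong to no released process. Delete all unreleased processes from the execution, and insert one member of each of these two groups. Their steps are hidden, so the result is a possible execution with at most $n$ active sessions. In it, both processes hold their names at the same time. The two names are therefore different.

So at most $n^2$ identifiers that belong to no released process have a final group that has returned. At most $n^2$ identifiers belong to released processes. The final groups that have returned thus have total mass at most $2n^2\cdot n^{-4}\le1$.

This bound is a property of the record. Given such a record, the final groups that have not returned have mass at least $\mu-1$. One of them is nonempty except with probability $e^{-(\mu-1)}$. Its member has taken $t$ steps inside a single Get. ∎

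## 7 Conclusions and Future Work

With compare-and-swap and $n^{1+O(1/\log\log n)}$ registers, the $O(\log\log n)$ bound for long-lived renaming in polynomial-length executions holds against a strong adversary. For large process populations, this amount of memory is necessary up to the constant in the exponent.

We have not shown that $\Omega(\log\log n)$ steps are needed when compare-and-swap and unrestricted memory are available, since the lower bound of [2] concerns test-and-set algorithms. Our constants are also very large, and we make no claim about practical performance. It would be interesting to find a practical version of the algorithm, or one whose names and cost adapt to the current contention.
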